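# Short hardness proofs for the transportation problem with conflicts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the transportation problem with conflicts (TPC), certain pairs of supply nodes may not serve a common demand node. Ficker, Spieksma and Woeginger showed that TPC is NP-hard even if these pairs form a perfect matching, and they used further constructions for paths and split graphs. We obtain all three results, in the strong sense, from one short reduction from Vertex Cover. The reduction also shows that a single forbidden pair already makes TPC strongly NP-hard. In addition, we shorten their proof that the Red–Blue transportation problem is NP-hard with unit supplies and all demands equal to two. All our instances are uncapacitated and have weights in {0, 1}.

**Keywords** Transportation problem · Conflict graph · Strong NP-hardness · Vertex cover

## 1 Introduction

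The classical transportation problem asks for a cheapest way of shipping given supplies to meet given demands, and it can be solved in polynomial time. In applications, some suppliers must be kept apart. A hospital may not place men and women in one room (Vancroonenburg et al. 2014), and a terminal may not store certain containers in one row (Cao 1992).

Ficker et al. (2021) record such restrictions in a conflict graph and ask how its structure affects the complexity of the problem. Their central finding is that the problem is hard even for very sparse conflict graphs, such as a perfect matching. We give a simpler proof of this fact. The proof also explains it: one edge of the matching is responsible for the hardness, and the other edges can be deleted.

The rest of this section defines the problem and discusses earlier work. Section 2 outlines the argument and lists the results, Sect. 3 contains the proofs, and Sect. 4 concludes.

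### 1.1 Problem statement

We consider the uncapacitated problem with one conflict set, common to all demand nodes. Ficker et al. denote it by TPC(∅, F, ∞). An instance consists of the following.

- **S:** a set of supply nodes, where $i\in S$ has supply $s_i\in\mathbb N$.
- **D:** a set of demand nodes, where $j\in D$ has demand $d_j\in\mathbb N$. Total demand equals total supply.
- **F:** a set of *forbidden pairs* of supply nodes.
- **E:** the edge set $S\times D$, where $(i,j)$ has a nonnegative integer weight $w_{i,j}$.

A solution ships a nonnegative integer amount $x_{i,j}$ along each edge, such that no demand node receives a positive amount from both members of a forbidden pair. Its value is $\sum_{i,j}w_{i,j}x_{i,j}$. There are two versions.

1. In **min-TPC**, all supplies and demands must be met exactly, and the value is minimized.
2. In **max-TPC**, supplies and demands are upper bounds, and the value is maximized.

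### 1.2 Terminology and notation

The *conflict graph* is $G_F=(S,F)$. If it is complete bipartite, we call its two sides red and blue, and write $F^B$ for $F$. This is the *Red–Blue transportation problem*.

A *0/1 instance* has all weights in $\{0,1\}$. A *zero solution* is a solution of min-TPC with value 0. A supply node *fills* a demand node if it provides all of that node's demand. A problem is *strongly* NP-hard if it is NP-hard on instances whose numbers are polynomially bounded.

### 1.3 Related literature

#### 1.3.1 Earlier hardness proofs

Min-TPC is NP-hard with just two supply nodes (Vancroonenburg et al. 2014; see also Goossens and Spieksma 2009). Indeed, two conflicting suppliers with equal supply must split the demands into two halves, which is the Partition problem. Formally, this already gives NP-hardness for a matching with one edge. It gives only weak NP-hardness, however, since the two-supplier case is solved in pseudo-polynomial time by the knapsack recursion.

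The proof of Ficker et al. (2021, Theorem 1) for perfect matchings gives more. It shows that detecting a zero solution of a 0/1 instance is strongly NP-hard, and this is the statement we reprove. They reduce from monotone 1-in-3SAT, with two supply nodes per variable and three families of demand nodes. For paths they add dummy nodes (their Theorem 2). For split graphs they give a separate reduction from minimum sum colouring, and invoke the hardness of that problem on split graphs (their Theorem 3).

Vancroonenburg et al. (2014) proved the Red–Blue problem NP-hard for unit supplies and demands of three, and they asked about demands of two. Ficker et al. (2021, Theorem 4) settled this by a reduction from (2,2)-SAT, with four families of supply nodes and three families of demand nodes.

#### 1.3.2 Related reductions in scheduling

Both of our constructions have relatives in scheduling. Chakrabarty et al. (2015, Appendix B) encode Vertex Cover with one machine per vertex: heavy jobs block the machines outside the cover, and light jobs represent the edges. Our first reduction uses the same picture. What we add is that one forbidden pair can force a divisible supply to block whole demand nodes.

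Our second reduction adapts the hardness proof for graph balancing (Asahiro et al. 2011; Ebenlendr et al. 2014), in which a job of size two blocks one of the two literals of a variable. We replace that job by two blue unit supplies.

## 2 A preview

Suppose that $n$ demand nodes each have demand $M$, and that $\{a,b\}$ is a forbidden pair. Let $a$ have supply $(n-k)M$, and let $b$ have supply greater than $(k-1)M$. Then $b$ occupies at least $k$ demand nodes, so $a$ has no choice but to fill all the others. Every remaining supplier is therefore confined to a set of $k$ demand nodes. If demand nodes are vertices and the remaining suppliers are edges, this set is a vertex cover.

We prove that detecting a zero solution of a 0/1 instance is strongly NP-hard in each of the following cases.

1. $G_F$ is a perfect matching (Theorem 1).
2. $G_F$ is a simple path, or a star, or has exactly one edge (Theorem 2).
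3. $G_F$ is complete bipartite, all supplies are 1 and all demands are 2 (Theorem 3).

The consequences for optimization follow as in Ficker et al. (2021).

**Observation 1** *Let $\mathcal C$ be a class of conflict graphs for which detecting a zero solution of a 0/1 instance is strongly NP-hard. For conflict graphs in $\mathcal C$, both min-TPC and max-TPC are strongly NP-hard, and min-TPC has no constant-factor approximation algorithm unless P = NP. Any restrictions on the supplies and demands carry over.*

*Proof* An exact or constant-factor algorithm for min-TPC returns a zero solution whenever one exists. For max-TPC, replace each weight $w_{i,j}$ by $1-w_{i,j}$. A solution now has value equal to the total supply exactly when it ships all supply along edges of original weight 0. Since total supply equals total demand, these are precisely the zero solutions. □

## 3 Proofs of the hardness results

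The only external results we need are the NP-completeness of Vertex Cover (Karp 1972) and of SAT (Cook 1971).

### 3.1 When the conflict graph is a matching

Vertex Cover is the following problem.

**Given:** A graph $G=(V,E_G)$ with $n$ vertices and $m\ge1$ edges, and an integer $k$ with $1\le k<n$.

**Question:** Is there a set of $k$ vertices that contains an endpoint of every edge?

**Theorem 1** *It is strongly NP-hard to decide whether a 0/1 instance of min-TPC(∅, F, ∞) has a zero solution, even if $G_F$ is a perfect matching.*

*Proof* We may assume that $m$ is even and that the edges are listed as $e_1,\dots,e_m$ with consecutive edges disjoint. To achieve this, take two disjoint copies of the graph, double $k$, and list edges from the two copies alternately. Put $M=m+1$, and define the following instance.

- **S:** The edges $e_1,\dots,e_m$, each with supply 1, a node $a$ with supply $(n-k)M$, and a node $b$ with supply $kM-m$.
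- **D:** The vertices of $G$, each with demand $M$.
- **F:** The perfect matching $\{a,b\},\{e_1,e_2\},\dots,\{e_{m-1},e_m\}$.
- **E:** We set $w_{e_i,v}=1$ if $v\notin e_i$. All other weights are 0.

Total supply and total demand both equal $nM$, so all numbers are polynomially bounded.

Suppose that $U$ is a vertex cover of size $k$. Let $a$ fill the vertices outside $U$, and send each edge to one of its endpoints in $U$. As $m<M$, no demand is exceeded. The remaining demand in $U$ is $kM-m$, and $b$ supplies it. Node $a$ shares no vertex with another supplier, and disjoint edges go to different vertices. Hence this is a zero solution.

Conversely, take a zero solution, and let $U$ be the set of vertices that receive something from $b$. Since $s_b>(k-1)M$, we have $|U|\ge k$. Node $a$ must ship all of its $(n-k)M$ units to $V\setminus U$, whose total demand is $(n-|U|)M$. Hence $|U|=k$, and $a$ fills every vertex outside $U$. Each edge is therefore sent to a vertex of $U$, and this vertex is one of its endpoints because the value is 0. So $U$ is a vertex cover of size $k$. □

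### 3.2 When the conflict graph is a path, a star or a single edge

These cases need no new nodes or weights.

**Theorem 2** *Theorem 1 remains true if "a perfect matching" is replaced by any one of "a simple path", "a star" and "a graph with exactly one edge".*

*Proof* The second half of the preceding proof uses only that $\{a,b\}\in F$. The first half uses only that each forbidden pair contains $a$ or consists of two disjoint edges of $G$. Both conditions hold when $G_F$ is the path $b,a,e_1,e_2,\dots,e_m$, when it is the star on $S$ with centre $a$, and when $F=\{\{a,b\}\}$. □

A path is a tree, and it is bipartite, planar and an interval graph. A star is a split graph. Observation 1 therefore gives the following.

**Corollary 1** *Let $G_F$ be restricted to any one of these classes: perfect matchings, simple paths, stars, graphs with exactly one edge, trees, bipartite graphs, planar graphs, interval graphs, split graphs. Then min-TPC(∅, F, ∞) and max-TPC(∅, F, ∞) are strongly NP-hard, and the former has no constant-factor approximation algorithm unless P = NP.*

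### 3.3 The Red–Blue problem with unit supplies and demands of two

We use the following form of SAT.

**Given:** A CNF formula with $n$ variables and $m\le 2n$ clauses, in which every literal occurs in at most two clauses.

**Question:** Is the formula satisfiable?

This problem is NP-hard by the standard argument of Tovey (1984), which we recall. Start with any CNF formula without empty clauses. Replace the $t$ occurrences of each variable $v$ by new variables $v_1,\dots,v_t$, and force these to be equal by adding the $t$ clauses $\bar v_r\vee v_{r+1}$, with indices modulo $t$. Each literal now occurs in at most one old clause and exactly one added clause. If the result has $n$ variables, it has $n$ added clauses and at most $n$ old ones.

**Theorem 3** *It is NP-hard to decide whether a 0/1 instance of min-TPC(∅, $F^B$, ∞) has a zero solution, even if all supplies are 1 and all demands are 2.*

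*Proof* Given a formula as above, define the following instance.

- **S:** Two blue nodes for each variable, one red node for each clause, and $2n-m$ red filler nodes. Each of these $4n$ nodes has supply 1.
- **D:** The $2n$ literals, each with demand 2.
- **F:** All pairs of a red node and a blue node.
- **E:** The blue nodes of a variable $v$ have weight 0 to $v$ and $\bar v$. A clause has weight 0 to its own literals, and a filler has weight 0 to every literal. All other weights are 1.

Suppose that we have a satisfying assignment. Send both blue nodes of each variable to its false literal, and send each clause to one of its true literals. No literal receives more than two clauses. The true literals have remaining demand $2n-m$, which the fillers supply. False literals receive only blue supply and true literals only red, so this is a zero solution.

Conversely, take a zero solution, and let $L$ be the set of literals that receive a clause. The set $L$ cannot contain both $v$ and $\bar v$, since the blue nodes of $v$ would then have nowhere to go at weight 0. Hence some assignment makes all literals in $L$ true. Every clause is sent to one of its own literals, so this assignment satisfies the formula. □

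**Corollary 2** *With all supplies 1 and all demands 2, both min-TPC(∅, $F^B$, ∞) and max-TPC(∅, $F^B$, ∞) are NP-hard, and the former has no constant-factor approximation algorithm unless P = NP.*

*Proof* Apply Observation 1 to Theorem 3, whose instances contain no number larger than 2. □

## 4 Conclusion

One reduction from Vertex Cover, with a single kind of demand node and a single counting step, replaces the three constructions of Ficker et al. (2021) for matchings, paths and split graphs. A second reduction, again with a single kind of demand node, gives their result on the Red–Blue problem. We have not revisited their approximation algorithms, or their general transfer of hardness from minimum sum colouring to TPC.

Ficker et al. also observe that the problem reduces to $2^{|F||D|}$ classical transportation problems, so it is easy when both $|F|$ and $|D|$ are fixed. Theorem 2 shows that, unless P = NP, fixing $|F|$ alone does not even yield a pseudo-polynomial algorithm. To our knowledge, strong NP-hardness for a single forbidden pair has not been noted before.
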